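# The Price of Orthogonality in Mismatched Low-Rank Symmetric Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation of a finite-rank symmetric matrix in Gaussian noise when the rank, the signal powers and the signal-to-noise ratio (SNR) may be misspecified. Niu et al. computed the asymptotic mean-square error (MSE) for a prior with $k$ exactly orthogonal spherical factors, and regarded orthogonality as a technical convenience. We show that it changes the answer, and we determine how much can be gained by removing it.

For independent spherical factors we obtain the exact asymptotic MSE. Unless the SNR is underestimated, it never exceeds the orthogonal one. We then consider signals of rank at most $r$ and strength at most $A$ times the spectral threshold, letting $A\to\infty$ after the dimension. At matched SNR and in units of $r/\mathrm{SNR}$, the best worst-case MSE of orthogonal factors is asymptotic to $A^2/4$ for every $k\ge r$. For independent factors we find its leading order for every $k\ge r$, and it tends to $3$ when $k\gg rA$. For $r\ge2$, no choice of rank, powers and SNR improves this constant, while the Bayes-optimal value is $2$. Finally, at matched SNR and for each $A>1$, some rotation-invariant prior with $k$ spherical factors is asymptotically Bayes-optimal on the whole class if and only if $k\ge rA$.

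## I. Introduction

Recovering a low-rank symmetric matrix from Gaussian noise is a basic model for principal component analysis and community detection. When the statistician knows the prior and the SNR, the limiting minimum mean-square error (MMSE) is well understood [2].

Less is known when the assumed model is wrong. In rank one, the MSE of the mismatched posterior mean was computed in [3], and under structured noise in [4]. General rank-one priors lead to spin-glass variational formulas [5]. Free-energy formulas are now also available for spin glasses with Mattis interactions [6] and for spherical vector spins [7]. The closest work to ours is that of Niu, Liu, Fu, Fan, Deng and Huang [1], who obtained an explicit MSE for arbitrary finite true and assumed ranks.

The prior in [1] forces the factors to be orthogonal. This is justified in [1, Remark 1] by noting that independent spherical vectors have a macroscopic overlap only with probability $e^{-cn}$. That argument is valid for the true signal, and the formula of [1] is correct for the orthogonal prior. The argument does not extend to the prior used for inference, because the likelihood also varies on the scale $e^{cn}$. Several independent factors can align to represent one strong component. Our contributions, all for fixed ranks as $n\to\infty$, are as follows.

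- We compute the MSE for independent spherical factors. We also find the exact range of assumed SNRs in which they do at least as well as orthogonal factors for all assumed ranks and powers (Theorems 1 and 2).
- We prove matching upper and lower bounds on the worst-case improvement at matched SNR, as the range of signal strengths grows. For rank at least two, tuning the SNR does not lower the limiting constant (Theorem 3).
- We prove a lower bound for every rotation-invariant coupling of spherical factors. At matched SNR it gives the exact number of factors needed to adapt to unknown rank and powers (Theorem 4).
- Within a class of radial priors, we characterize those whose limiting free energy is unaffected by orthogonality. The Gaussian prior is one of them (Theorem 5).

We use the spherical integrals of [8], [9] and a variant of the I-MMSE identities of [3], [1]. Husson and Ko [9] combined spherical integrals with large deviations of the spectrum in the matched setting. Majorization enters much as it does in signature design for CDMA [11]. Our pooling rule and comparison inequality are modeled on isotonic regression [12]. The benchmark constant $2$ is that of optimal spectral shrinkage, found for square matrices by Gavish and Donoho [10]. Our lower bounds concern posterior means in the stated families, not arbitrary estimators.

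*Notation.* We write $x\vee y$ and $x\wedge y$ for the maximum and minimum, $x_+=x\vee0$, and $\gamma(x)=x+1/x$. For $\theta,h\in\mathbb R^k$, the relation $\theta\succ h$ means that the $j$ largest entries of $\theta$ sum to at least as much as those of $h$ for every $j$, with equality for $j=k$.

## II. Problem Set-up

We observe
$$\mathbf Y=\sqrt{\frac{\lambda_*}{n}}\sum_{i=1}^r\alpha_i\mathbf s_i\mathbf s_i^\top+\mathbf W .$$
The $\mathbf s_i\in\mathbb R^n$ are uniformly random orthogonal vectors of norm $\sqrt n$. The matrix $\mathbf W$ is an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it.

The statistician chooses a rank $k$, powers $\beta_i$, an SNR $\lambda$ and a prior $\pi_n$ for $\mathbf X=[\mathbf x_1,\dots,\mathbf x_k]$. Let $\langle\cdot\rangle$ denote the average under the posterior, which is proportional to
$$\exp\Big(-\frac14\Big\|\sqrt{\tfrac\lambda n}\sum_{i=1}^k\beta_i\mathbf x_i\mathbf x_i^\top-\mathbf Y\Big\|_F^2\Big)\pi_n(d\mathbf X).$$
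The error of the posterior mean is
$$\mathrm{MSE}_n=\frac1{n^2}\mathbb E\Big\|\sum_{i=1}^r\alpha_i\mathbf s_i\mathbf s_i^\top-\Big\langle\sum_{i=1}^k\beta_i\mathbf x_i\mathbf x_i^\top\Big\rangle\Big\|_F^2 .$$

We call $(\pi_n)$ a *spherical prior* if every column has norm $\sqrt n$ and $\pi_n$ is invariant under $\mathbf X\mapsto\mathbf O\mathbf X$ for orthogonal $\mathbf O$. Each column is then uniform on its sphere, and $\pi_n$ is determined by the law of the correlation matrix $\mathbf Q=\mathbf X^\top\mathbf X/n$. We use three examples.

- **Orth:** $\mathbf Q=\mathbf I$. This is the prior of [1].
- **Ind:** the columns are independent.
- **Flat:** $\mathbf Q$ is uniform on the set of $k\times k$ correlation matrices, a law studied in [13].

We write $\mathrm{MSE}^{\rm Orth}$ and $\mathrm{MSE}^{\rm Ind}$ for the limits as $n\to\infty$.

**Remark 1.** The proofs use the true signal only through its normalized eigenvalues. The results are unchanged if the $\mathbf s_i$ are independent spherical or standard Gaussian vectors, since those eigenvalues then converge in every $L^p$ to the same values.

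## III. Main Result

The following assumptions hold throughout.

**Assumption 1 (Fixed parameters).** The ranks $r,k$, the powers, and the SNRs $\lambda_*,\lambda>0$ do not depend on $n$.

**Assumption 2 (Ordered powers).** We have $\alpha_1\ge\dots\ge\alpha_r\ge0$ and $\beta_1\ge\dots\ge\beta_k>0$. We set $\alpha_i=0$ for $i>r$.

Define
$$a_i=1\vee\sqrt{\lambda_*}\,\alpha_i,\qquad b_i=\sqrt\lambda\,\beta_i,\qquad \rho=\sqrt{\lambda/\lambda_*},\qquad m_i^*=a_i-1/a_i .$$
For $\theta_1\ge\dots\ge\theta_k\ge0$, put $m_i(\theta)=(\theta_i-1/a_i)_+$, with $m_i=0$ for $i>k$, and
$$\mathcal E(\theta)=\sum_{i=1}^r\alpha_i^2+\frac1\lambda\sum_{i=1}^k m_i(\theta)\big(m_i(\theta)-2\rho m_i^*\big).$$
In this notation, the main theorem of [1] reads $\mathrm{MSE}^{\rm Orth}=\mathcal E(b)$. Completing squares gives
$$\lambda_*\mathcal E(\theta)=\sum_{i=1}^r\ell(\sqrt{\lambda_*}\alpha_i)+\sum_{i\ge1}\Big(\frac{m_i(\theta)}\rho-m_i^*\Big)^2,\tag{1}$$
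where $\ell(x)=x^2$ for $x\le1$ and $\ell(x)=2-x^{-2}$ for $x\ge1$. The second sum vanishes for the correctly specified model. Hence the first sum equals $\lambda_*\mathrm{MMSE}$, where MMSE denotes the limiting Bayes-optimal error.

For $a\ge1$ and $\mu\in\mathbb R$, let
$$T(a,\mu)=\gamma(a\vee\mu)-\mu=\begin{cases}\gamma(a)-\mu,&\mu\le a,\\ 1/\mu,&\mu\ge a.\end{cases}$$
This function is nondecreasing in $a$. In $\mu$ it is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$.

**Definition 1 (Levels and pooled powers).** For $1\le p\le q\le k$, let $\nu(p,q)$ solve
$$\sum_{i=p}^qT(a_i,\nu)=\sum_{i=p}^qb_i .$$
Start with $p=1$, and let $q$ be the largest minimizer of $\nu(p,\cdot)$. Call $[p,q]$ a *block* and give its indices the *level* $\mu_i=\nu(p,q)$. Repeat from $p=q+1$ until all indices are used. The *pooled powers* are $\theta_i^\star=T(a_i,\mu_i)$.

**Theorem 1.** For independent spherical factors, $\mathrm{MSE}_n$ converges to
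$$\mathrm{MSE}^{\rm Ind}=\mathcal E(\theta^\star),\qquad\text{where}\quad m_i(\theta^\star)=(a_i-\mu_i)_+ .$$
The levels are nondecreasing and $\theta^\star\succ b$. Moreover, $\theta^\star=b$ if and only if $\gamma(a_i\vee b_i^{-1})-b_i$ is nondecreasing in $i\le k$. If all $\beta_i$ are equal, there is a single block.

Thus the formula of [1] must be evaluated at redistributed powers. Two examples with $\lambda=\lambda_*\ge1$ show the size of the effect.

- Let $\alpha=(2)$ and $\beta=(1,1)$. The common level $\mu>1$ solves $\mu-1/\mu=1/a_1$, so
$$\mathrm{MSE}^{\rm Ind}=\frac{2-a_1^{-2}+\mu^{-2}}{\lambda}<\frac3\lambda .$$
This tends to $0$ as $\lambda\to\infty$, whereas $\mathrm{MSE}^{\rm Orth}\to2$.
- Let $\alpha=(1,1,1)$, $k>3$ and $\beta_i=1$, as in [1, Fig. 2]. The level satisfies $k\mu=3/\sqrt\lambda-(k-3)(\sqrt\lambda-2)$. As $\lambda\to\infty$, the MSE tends to $(k-3)^2/k$ instead of $k-3$.

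The improvement is systematic, even though the true factors are exactly orthogonal. If $a_1=1$, Theorem 1 gives $\theta^\star=b$ and there is nothing to compare. Otherwise, let $a'$ be the largest of the $a_i$, $i\ge1$, that is smaller than $a_1$, and set
$$\rho_c=\frac{a_1a'}{1+a_1a'}<1 .$$

**Theorem 2.** Suppose $a_1>1$. If $\rho\ge\rho_c$, and in particular if $\lambda\ge\lambda_*$, then for all $k$ and $\beta$,
$$\mathrm{MSE}^{\rm Orth}-\mathrm{MSE}^{\rm Ind}\ge\frac1\lambda\sum_{i=1}^k\big(m_i(\theta^\star)-m_i(b)\big)^2 .$$
The right side is positive unless $\theta^\star=b$. If $\rho<\rho_c$, then $\mathrm{MSE}^{\rm Ind}>\mathrm{MSE}^{\rm Orth}$ for some $k$ and $\beta$.

### A. Worst-Case MSE

We next ask how far the improvement can go. For $A>1$, let $\mathcal A$ be the set of $\alpha=(\alpha_1,\dots,\alpha_r)$ with $\sqrt{\lambda_*}\alpha_1\le A$. Zero powers are allowed, so the true rank is unknown. For $\bullet\in\{\mathrm{Orth},\mathrm{Ind}\}$, define
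$$R^\bullet(k,A,\lambda)=\inf_\beta\ \sup_{\alpha\in\mathcal A}\ \frac{\lambda_*}{r}\,\mathrm{MSE}^\bullet .$$
In these units, the worst-case MMSE is $2-A^{-2}$.

**Theorem 3.** Fix $r\ge1$ and write $K=k/r$.

(a) For every $k\ge r$,
$$\tfrac14(A-1)^2\le R^{\rm Orth}(k,A,\lambda_*)\le\tfrac14(A-1)^2+2 .$$

(b) Let $z$ be the positive solution of $(1+\sqrt K)z+K(1-1/z)=A$. As $A\to\infty$, uniformly in $k\ge r$,
$$R^{\rm Ind}(k,A,\lambda_*)=\big(1+O_r(A^{-1/4})\big)(2+z^2).$$

(c) If $r\ge2$, then as $A\to\infty$,
$$3-O_r(A^{-1/2})\le\inf_{k\ge1,\ \lambda>0}R^{\rm Ind}(k,A,\lambda)\le3 .$$

Solving for $z$ reveals a transition at $k=rA$.

| Regime as $A\to\infty$ | Leading order of $R^{\rm Ind}(k,A,\lambda_*)$ |
|---|---|
| $K/A\to\kappa\in[0,1)$ | $(A-K)^2/(1+\sqrt K)^2$ |
| $K=A$ | $\sqrt A$ |
| $K/A\to\kappa\in(1,\infty]$ | $2+(1-1/\kappa)^{-2}$ |

Under the orthogonal prior, a surplus factor with $b_i\le1$ has no effect on the MSE. Under the independent prior, it supplies power to the strong components. This is why a large assumed rank helps in (b) but not in (a).

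### B. MSE with Arbitrary Spherical Priors

The gap between $3$ and $2$ is caused by independence. The threshold $k=rA$ applies to every coupling. Let
$$\Theta(b)=\{\theta_1\ge\dots\ge\theta_k\ge0:\ \theta\succ b\}.$$

**Theorem 4.** (a) Every spherical prior satisfies
$$\liminf_{n\to\infty}\mathrm{MSE}_n\ge\min_{\theta\in\Theta(b)}\mathcal E(\theta).$$

(b) Let $\lambda=\lambda_*$, $A>1$ and $k\ge r$. For every spherical prior and every $\beta$,
$$\sup_{\alpha\in\mathcal A}\frac{\lambda_*}r\Big(\liminf_{n\to\infty}\mathrm{MSE}_n-\mathrm{MMSE}\Big)\ge\frac{(A-A^{-1}-K)_+^2}{(1+\sqrt K)^2}.$$

(c) Let $\lambda=\lambda_*$ and $A>1$. There exist a spherical prior and powers $\beta$ such that $\mathrm{MSE}_n\to\mathrm{MMSE}$ for every $\alpha\in\mathcal A$ if and only if $k\ge rA$. In that case the Flat prior with $\beta_i=\lambda_*^{-1/2}$ has this property.

By part (b), in the first regime of the table no spherical prior improves on independent factors at leading order.

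## IV. Analysis

We first express the MSE as a derivative of a convex free energy. We then reduce that free energy to a variational problem for the spectrum of the inferred matrix. The appendices solve this problem and prove the theorems.

### A. Mismatched Free Energy

Set
$$\mathbf P=\frac{\sqrt{\lambda_*}}n\sum_i\alpha_i\mathbf s_i\mathbf s_i^\top,\qquad \mathbf G=\frac{\mathbf W}{\sqrt n},\qquad \mathbf M=\frac1n\sum_ib_i\mathbf x_i\mathbf x_i^\top .$$
For $\omega=(s,t,u)\in(0,\infty)^3$, define
$$F_n(\omega)=\frac2n\,\mathbb E\ln\int\exp\Big(\frac n2\operatorname{Tr}\big[(s\mathbf P+t\mathbf G)\mathbf M\big]-\frac{nu}4\|\mathbf M\|_F^2\Big)\pi_n(d\mathbf X).$$
The posterior corresponds to $\omega=\mathbf 1=(1,1,1)$. The exponent is linear in $\omega$, so $F_n$ is convex. Convexity will let us exchange the derivative with the limit in $n$.

**Lemma 1.** With $v=\lambda^{-1}(2\rho,1,2)$,
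$$\mathrm{MSE}_n=\sum_i\alpha_i^2-v\cdot\nabla F_n(\mathbf 1).$$

*Proof.* At $\omega=\mathbf 1$ we have $\partial_sF_n=\mathbb E\operatorname{Tr}\mathbf P\langle\mathbf M\rangle$ and $\partial_uF_n=-\frac12\mathbb E\langle\|\mathbf M\|_F^2\rangle$. For fixed symmetric $\mathbf M,\mathbf M'$, the covariance of $\operatorname{Tr}\mathbf G\mathbf M$ and $\operatorname{Tr}\mathbf G\mathbf M'$ is $\frac2n\operatorname{Tr}\mathbf M\mathbf M'$. Gaussian integration by parts therefore gives
$$\partial_tF_n=\mathbb E\langle\|\mathbf M\|_F^2\rangle-\mathbb E\|\langle\mathbf M\rangle\|_F^2 .$$
Now expand $\mathrm{MSE}_n=\mathbb E\|\mathbf P/\sqrt{\lambda_*}-\langle\mathbf M\rangle/\sqrt\lambda\|_F^2$. ∎

### B. Asymptotic Spherical Integrals

For $\theta_1\ge\dots\ge\theta_k\ge0$, let
$$I_n(\mathbf C,\theta)=\int\exp\Big(\frac n2\operatorname{Tr}\mathbf C\,\mathbf O\operatorname{diag}(\theta,0,\dots,0)\mathbf O^\top\Big)d\mathbf O,$$
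where $d\mathbf O$ is the Haar probability measure on the orthogonal group. For $x,y\ge0$ and $\bar x=x\vee1$, put
$$J(y,x)=\begin{cases}y^2/2,&y\le1/\bar x,\\ y\gamma(\bar x)-\ln(\bar xy)-\dfrac1{2\bar x^2}-1,&y>1/\bar x.\end{cases}$$
We use four known results.

**Fact 1** [14]. Add to $\mathbf G$ an independent positive semidefinite matrix of finite rank with fixed eigenvalues $x_1\ge x_2\ge\cdots\ge0$. Almost surely, the sum has bounded norm and its spectral law converges to the semicircle law. For each fixed $i$, its $i$-th largest eigenvalue tends to $\gamma(x_i\vee1)$.

**Fact 2** ([8, Prop. 1]; the form in [9, Thm. 2.4] includes eigenvalues at the edge). If deterministic symmetric matrices $\mathbf C_n$ have the properties listed in Fact 1, then
$$\frac2n\ln I_n(\mathbf C_n,\theta)\to\sum_{i=1}^kJ(\theta_i,x_i).$$

**Fact 3** (Schur–Horn and Rado; see [15]). A real symmetric matrix with spectrum $\theta$ and diagonal $h$ exists if and only if $\theta\succ h$. The set of such $h$ is the convex hull of the permutations of $\theta$.

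**Fact 4** [16]. Let $n\ge k$. If $\mathbf X$ has density $p(\mathbf X^\top\mathbf X)$, then $\mathbf H=\mathbf X^\top\mathbf X$ has density proportional to $(\det\mathbf H)^{(n-k-1)/2}p(\mathbf H)$. For independent spherical columns, $\mathbf Q$ has density proportional to $(\det\mathbf Q)^{(n-k-1)/2}$ on the set of correlation matrices.

Let $\theta$ denote the $k$ largest eigenvalues of $\mathbf M$. For a rotation-invariant prior,
$$F_n(\omega)=\frac2n\mathbb E\ln\int e^{\frac n2g_n(\omega,\theta)}d\pi_n,\qquad g_n(\omega,\theta)=\frac2n\ln I_n(s\mathbf P+t\mathbf G,\theta)-\frac u2|\theta|^2 .\tag{2}$$
Fix $\omega$. By Facts 1 and 2, $g_n(\omega,\cdot)$ converges pointwise, almost surely, to
$$g(\omega,\theta)=\sum_{i=1}^kJ\big(t\theta_i,\ s\sqrt{\lambda_*}\alpha_i/t\big)-\frac u2|\theta|^2 .$$
The first term of $g_n$ vanishes at $\theta=0$ and is $\|s\mathbf P+t\mathbf G\|_{\rm op}$-Lipschitz in the $\ell^1$ norm. All moments of this operator norm are bounded in $n$. Hence, for every compact set $\Theta$ of ordered spectra,
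$$\sup_{\theta\in\Theta}|g_n(\omega,\theta)-g(\omega,\theta)|\to0\quad\text{almost surely and in }L^1.\tag{3}$$

The function $J$ is $C^1$. We have $\partial_xJ=(y-1/\bar x)_+(1-\bar x^{-2})$, while $\partial_yJ$ equals $y$ for $y\le1/\bar x$ and $\gamma(\bar x)-1/y$ otherwise. At $\omega=\mathbf 1$, with $m_i=m_i(\theta)$, this gives
$$\partial_sg=\sum_im_im_i^*,\qquad\partial_tg=\sum_i(\theta_i^2-m_i^2),\qquad\partial_ug=-\tfrac12|\theta|^2 .$$
Therefore
$$v\cdot\nabla_\omega g(\mathbf 1,\theta)=\sum_i\alpha_i^2-\mathcal E(\theta).\tag{4}$$

### C. Asymptotic Free Energy and MSE

**Lemma 2.** Suppose that for every $\omega$,
$$F_n(\omega)\to F(\omega)=\max_{\theta_1\ge\dots\ge\theta_k\ge0}\big[g(\omega,\theta)-\mathcal I(\theta)\big],\tag{5}$$
where $\mathcal I\ge0$ is lower semicontinuous and not identically infinite. If $\mathcal E$ takes the same value $E$ at all maximizers for $\omega=\mathbf 1$, then $\mathrm{MSE}_n\to E$.

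*Proof.* Let $\theta^h$ be a maximizer at $\omega=\mathbf 1+hv$. The quadratic term of $g$ keeps $\theta^h$ bounded as $h\to0$. By semicontinuity, every limit point is a maximizer at $\mathbf 1$. So (4) gives
$$F(\mathbf 1+hv)-F(\mathbf 1)\le g(\mathbf 1+hv,\theta^h)-g(\mathbf 1,\theta^h)=h\Big(\sum_i\alpha_i^2-E\Big)+o(|h|).$$
By convexity,
$$h\,v\cdot\nabla F_n(\mathbf 1)\le F_n(\mathbf 1+hv)-F_n(\mathbf 1).\tag{6}$$
Let $n\to\infty$, then let $h\to0$ from each side, and apply Lemma 1. ∎

**Lemma 3.** For the Ind prior, (5) holds with $\mathcal I(\theta)=\sum_i\ln(b_i/\theta_i)$ on $\Theta(b)$. For the Flat prior, it holds with $\mathcal I=0$ on $\Theta(b)$. In both cases $\mathcal I=\infty$ elsewhere.

*Proof.* Let $\mathbf B=\operatorname{diag}(b)$. Then $\theta$ is the spectrum of $\mathbf B^{1/2}\mathbf Q\mathbf B^{1/2}$, a matrix with diagonal $b$. By Fact 3, $\theta$ ranges over exactly $\Theta(b)$ as $\mathbf Q$ ranges over the correlation matrices. Also $\det\mathbf Q=\prod_i\theta_i/b_i$.

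The correlation matrices form a compact convex body, on which $\theta$ is continuous and $\max\det\mathbf Q=1$. The claims now follow from (2), (3), Fact 4 and Laplace's method. ∎

For the Orth prior we have $\theta\equiv b$, and Lemma 2 recovers the formula of [1].

### D. Generalization to Gaussian and Other Radial Priors

Let $V:[0,\infty)\to\mathbb R$ be continuous, with $V(x)/\ln x\to\infty$ as $x\to\infty$. The *independent $V$-prior* has density proportional to $\exp\big(-\frac n2\sum_iV(\|\mathbf x_i\|^2/n)\big)$. The *orthogonal $V$-prior* has the additional factor $\prod_{i<j}\delta(\mathbf x_i^\top\mathbf x_j/n)$.

**Theorem 5.** The two $V$-priors have the same limiting free energy $\lim_nF_n(\mathbf 1)$ for all ranks, powers and SNRs if and only if $V$ is concave. For the Gaussian prior $V(x)=x$, both MSEs converge to $\mathcal E(\theta)$ with $\theta_i=T(a_i,1/b_i)$.

In the Gaussian case $m_i=(a_i-1/b_i)_+$, and $\mathcal E(\theta)$ is the Gaussian formula of [1]. That formula therefore holds without orthogonality, although the spherical one does not. The proof is in Appendix E.

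## V. Conclusion and Further Work

With spherical factors, the mismatched MSE depends on how the factors are coupled. At matched SNR and with enough factors, the best normalized worst-case error for large $A$ is about $A^2/4$ under orthogonality, $3$ under independence, and $2$ under a uniformly distributed correlation matrix. No rotation-invariant coupling attains the MMSE on the whole class with fewer than $rA$ factors.

We have not treated ranks that grow with $n$, structured noise, or couplings without rotation invariance. Theorem 3(c) also leaves open whether tuning $\lambda$ can beat the constant $3$ when $r=1$.

## Appendix A. Computation of the Asymptotic MSE

*Proof of Theorem 1.* Put $\phi_i(y)=J(y,a_i)-y^2/2+\ln y$. By Lemmas 2 and 3, the MSE formula follows once we show that $\theta^\star$ is the unique maximizer of $\sum_i\phi_i(\theta_i)$ on $\Theta(b)$. We have
$$\phi_i'(y)=\gamma(a_i\vee y^{-1})-y .$$
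This derivative is continuous, has slope at most $-1$, and has inverse $T(a_i,\cdot)$. So $\phi_i$ is strictly concave and $\phi_i'(\theta_i^\star)=\mu_i$.

*Feasibility.* Let $[p,q]$ be a block with level $\mu$. For $p\le j\le q$ we have $\mu\le\nu(p,j)$, and hence
$$\sum_{i=p}^j\theta_i^\star\ge\sum_{i=p}^jb_i,\qquad\text{with equality for }j=q.\tag{7}$$
For $j>q$ we have $\mu<\nu(p,j)$, so $\sum_{i=p}^jT(a_i,\mu)>\sum_{i=p}^jb_i$. Subtracting the equality in (7) gives $\nu(q+1,j)>\mu$. Thus the levels increase from block to block. The monotonicity of $T$ shows that $\theta^\star$ is nonincreasing, and (7) gives $\theta^\star\in\Theta(b)$.

*Optimality.* Let $\theta\in\Theta(b)$ with $\theta\ne\theta^\star$. Strict concavity and summation by parts give
$$\sum_i\big[\phi_i(\theta_i)-\phi_i(\theta_i^\star)\big]<\sum_i\mu_i(\theta_i-\theta_i^\star)=\sum_{j<k}(\mu_j-\mu_{j+1})\sum_{i\le j}(\theta_i-\theta_i^\star).\tag{8}$$
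Only the ends of blocks contribute. At such a $j$ we have $\mu_j<\mu_{j+1}$ and $\sum_{i\le j}\theta_i^\star=\sum_{i\le j}b_i\le\sum_{i\le j}\theta_i$. So the right side of (8) is at most $0$.

*Remaining claims.* The expression for $m_i(\theta^\star)$ follows from the two cases in the definition of $T$.

If $\theta^\star=b$, then $\phi_i'(b_i)=\mu_i$ is nondecreasing. Conversely, suppose that $\phi_i'(b_i)$ is nondecreasing. Then (8), with $b$ and $\phi_i'(b_i)$ in place of $\theta^\star$ and $\mu_i$, shows that $b$ is the maximizer.

Finally, suppose that all $b_i$ are equal. The sequence $T(a_i,\nu(1,k))$ is nonincreasing with mean $b_1$, so its $j$-th partial sum is at least $jb_1$. Hence $\nu(1,j)\ge\nu(1,k)$ for all $j$, and there is one block. ∎

## Appendix B. Comparison with the Orthogonal Prior

*Proof of Theorem 2.* Write $m_i=m_i(\theta^\star)$, $\delta_i=m_i-m_i(b)$ and $c_i=\rho m_i^*-m_i$. Then
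$$\lambda\big(\mathcal E(b)-\mathcal E(\theta^\star)\big)=\sum_i\delta_i^2+2\sum_i\delta_ic_i .\tag{9}$$

*The inequality.* Let $\rho\ge\rho_c$, and fix a block $[p,q]$ with level $\mu$. On this block $m_i=(a_i-\mu)_+$, so for $p\le i<q$,
$$c_i-c_{i+1}\ge(a_i-a_{i+1})\Big[\rho\Big(1+\frac1{a_ia_{i+1}}\Big)-1\Big]\ge0 .$$
The last step uses that $a_i>a_{i+1}$ implies $a_ia_{i+1}\le a_1a'$.

Let $D_j=\sum_{i=p}^j\delta_i$ for $p\le j\le q$. The sequence $b_i-1/a_i$ is nonincreasing, so its positive terms in $[p,j]$ occupy an initial segment $[p,l]$, possibly empty. By (7),
$$\sum_{i=p}^jm_i(b)=\sum_{i=p}^l\Big(b_i-\frac1{a_i}\Big)\le\sum_{i=p}^l\Big(\theta_i^\star-\frac1{a_i}\Big)\le\sum_{i=p}^jm_i .$$
Thus $D_j\ge0$.

We also have $D_qc_q\ge0$. If $m_q=0$, this holds because $c_q\ge0$. If $m_q>0$, all $m_i$ in the block are positive. Then the equality in (7) gives $\sum_{i=p}^qm_i=\sum_{i=p}^q(b_i-1/a_i)\le\sum_{i=p}^qm_i(b)$, so $D_q=0$. Therefore
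$$\sum_{i=p}^q\delta_ic_i=\sum_{j=p}^{q-1}D_j(c_j-c_{j+1})+D_qc_q\ge0 .$$
Summing over blocks in (9) proves the inequality.

*Strictness.* Let $i$ be the first index with $\theta_i^\star\ne b_i$. Majorization gives $\theta_i^\star>b_i$. If $m_i=0$, then $\mu_i\ge a_i$, so $\theta_l^\star=1/\mu_i=\theta_i^\star>b_l$ for every $l\ge i$ in the same block. This contradicts the equality in (7). Hence $m_i>0$, and so $\delta_i>0$.

*Sharpness.* Let $\rho<\rho_c$, and let $j$ be the multiplicity of $a_1$. For small $\varepsilon>0$, take $k=j+1$ and
$$b_1=\dots=b_j=\gamma(a_1)-\varepsilon,\qquad b_k=\gamma(a')+j\varepsilon .$$
Then $\nu(1,q)=\varepsilon$ for $q\le j$ and $\nu(1,k)=0$. So there is one block, of level $0$, and $\delta=(\varepsilon,\dots,\varepsilon,-j\varepsilon)$. The right side of (9) equals
$$2j\varepsilon(a_1-a')(\rho/\rho_c-1)+O(\varepsilon^2),$$
which is negative for small $\varepsilon$. ∎

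## Appendix C. Computation of the Worst-Case MSE

We prove Theorem 3. For given $k,\beta,\lambda$, let $L=\sup_{\alpha\in\mathcal A}\lambda_*\mathrm{MSE}/r$. We call $\alpha=0$ the *null signal*, and the signal with $a_1=\dots=a_r=A$ the *top signal*. For $i\le k$,
$$m_i(\theta)-m_i^*=(\theta_i\vee a_i^{-1})-a_i,\qquad m_i^*-m_i(\theta^\star)=(\mu_i\wedge a_i)-a_i^{-1}.\tag{10}$$

### A. Orthogonal Factors

By (1) and (10), the null and top signals together give
$$2rL\ge\sum_{i\le r}\Big[(b_i-1)_+^2+\big(A-(b_i\vee A^{-1})\big)^2\Big]\ge\frac r2(A-1)^2 .$$
The last step holds because the two numbers being squared have sum at least $A-1$.

For the upper bound, take $b_i=(A+1)/2$ for $i\le r$ and $b_i=1$ for $i>r$. In (1), the squares with $i>r$ vanish, the others are at most $(A-1)^2/4$, and $\ell\le2$. This proves (a).

### B. Two Estimates for Independent Factors

Here $\rho$ is arbitrary. At the null signal $\theta^\star=b$, so (1) gives
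$$\sum_i(b_i-1)_+^2\le\rho^2rL.\tag{11}$$
We claim that every signal with $a_1>2$ satisfies
$$1-\mu_1\le\min\Big\{\rho\sqrt{rL},\ \frac{\rho^2rL}{4(a_1-2)}\Big\}.\tag{12}$$
Suppose $\delta=1-\mu_1>0$, and let $[1,q]$ be the first block. On it $\theta_i^\star=\gamma(a_i)-1+\delta$, so by (7),
$$0<a_1-2\le\sum_{i\le q}\big(\gamma(a_i)-2\big)=\sum_{i\le q}(b_i-1-\delta).$$
This forces $\delta\le b_1-1$, and (11) gives the first bound. The second follows from (11) and the inequality $x-\delta\le x_+^2/(4\delta)$.

### C. Independent Factors with Matched SNR

Now $\rho=1$ and $K\ge1$. Define
$$f(x)=(1+\sqrt K)x+K(1-1/x),\qquad z_\pm=f^{-1}(A\pm4\sqrt K).$$
The function $f$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Thus $z_-<z<z_+$, and $z_+>1$ because $f(1)=1+\sqrt K$. On $[z_-,z_+]$,
$$xf'(x)=(1+\sqrt K)x+K/x\ge\max\{2K^{3/4},\ f(x)-K\}\ge\max\{2K^{3/4},\ A-5K\}.$$
Considering $K\ge A/10$ and $K<A/10$ separately, we obtain
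$$\ln\frac{z_+}{z_-}\le\frac{8\sqrt K}{\max\{2K^{3/4},A-5K\}}=O(A^{-1/4}).$$
Part (b) therefore follows from
$$\big(1-O(r/A)\big)(2+z_-^2)\le R^{\rm Ind}(k,A,\lambda_*)\le2+z_+^2 .\tag{13}$$
We prove the upper bound for all $A>1$ and the lower bound for $A\ge25r$.

*Upper bound.* Put $y=z_+$ and $\varepsilon=(y-1)/\sqrt K$, and take all $b_i=1+\varepsilon$. Each signal then has a single level $\mu$. Since $T(a_i,1-\varepsilon)\ge1+\varepsilon$, we have $\mu\ge1-\varepsilon$.

Next, $T(a,y)\le(a-y)_++1/y$. The number $K(1+\varepsilon-1/y)$ is nonnegative and equals $f(y)-y-\sqrt K\ge A-y$. Hence
$$\sum_{i\le k}T(a_i,y)\le r(A-y)_++k/y\le k(1+\varepsilon),$$
so $\mu\le y$. We now apply (1) and (10).

- If $\mu\ge1$, the squares with $i>r$ vanish and the others are at most $y^2$. The normalized MSE is at most $2+y^2$.
- If $\mu<1$, the squares with $i>r$ are at most $\varepsilon^2$ and the others are at most $1+\varepsilon^2$. The normalized MSE is at most $3+K\varepsilon^2=3+(y-1)^2\le2+y^2$.

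*Lower bound.* Fix any $\beta$ and consider the top signal. Let $\bar\mu=\frac1r\sum_{i\le r}(\mu_i\wedge A)$. By (1), (10) and Jensen's inequality, $L\ge2-A^{-2}+(\bar\mu-A^{-1})^2$. Define
$$w=A^{-1}+\sqrt{L-2+A^{-2}},\qquad \bar w=w\vee1 .$$
Then
$$\bar\mu\le w,\qquad \sqrt L\le w+\sqrt2,\qquad L=2+w^2-\frac{2w}A\ge\Big(1-\frac1A\Big)(2+w^2).$$
If $w<1$, then $L\le3$, and (12) gives $w\ge\mu_1\wedge A\ge1-O(r/A)$. So $w\ge(1-O(r/A))\bar w$ in all cases. It remains to show that $\bar w\ge z_-$, that is,
$$A\le f(\bar w)+4\sqrt K.\tag{14}$$

Let $q\ge r$ be the end of the block containing $r$. By (7), (11) and the Cauchy–Schwarz inequality,
$$\sum_{i\le q}\theta_i^\star=\sum_{i\le q}b_i\le q+r\sqrt{KL}.$$
We have $\theta_i^\star\ge A-(\mu_i\wedge A)$ for $i\le r$, and $\theta_i^\star=T(1,\mu_r)\ge1/(\mu_r\vee1)$ for $r<i\le q$. Dividing by $r$ gives
$$A\le w+1+\sqrt{KL}+K\Big(1-\frac1{\mu_r\vee1}\Big)\le f(\bar w)+3\sqrt K+K\Big(\frac1{\bar w}-\frac1{\mu_r\vee1}\Big).\tag{15}$$
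If $\mu_r\le\bar w$, this proves (14).

Suppose instead that $\mu_r>\bar w$. We first show that $A\le5\sqrt r\,\bar w$.

- If $\mu_1=\mu_r$, then $\mu_r\wedge A=\bar\mu\le w<\mu_r$, which forces $A\le w$.
- If $\mu_1<\mu_r$, the first block ends before $r$. Then $\theta_i^\star$ is constant on that block, so $\theta_1^\star\le b_1$ by (7). With (11), this gives $A-w\le\theta_1^\star\le1+\sqrt r(w+\sqrt2)$, which implies the claim.

Now, if $\sqrt K\le\bar w$, the last term of (15) is at most $\sqrt K$, and (14) follows. If $\sqrt K>\bar w$, then $f(\bar w)\ge\bar w^2\ge A^2/(25r)\ge A$, and (14) holds again. This proves (13), and hence (b).

### D. Independent Factors with Arbitrary SNR

For fixed $A$, we have $z_+\to1$ as $K\to\infty$. So (13) gives the upper bound in (c).

For the lower bound, take any $k,\beta,\lambda$ with $L\le3$, and put $C=\sqrt{3r}$. By (1), every signal in $\mathcal A$ satisfies
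$$|m_i/\rho-m_i^*|\le C\quad\text{for all }i,\qquad\text{where }m_i=m_i(\theta^\star).\tag{16}$$
For large $A$, applying (16) to the top signal shows that $k\ge r$.

We next show that $\rho$ is close to $1$. Take the rank-two signal with $a_1=A$ and $a_2=A/2$. By (16), $m_2>0$ for large $A$. Since $\mu_1\le\mu_2$,
$$A/2\le m_1-m_2\le\rho\,(A/2+A^{-1}+2C).$$
By (16) and the first bound in (12),
$$\rho\,(A-A^{-1}-C)\le m_1\le A-1+\rho C .$$
These two displays give $\rho=1+O_r(1/A)$.

Finally, take $a_1=\dots=a_r=\sqrt A$. The second bound in (12) gives $\mu_i\ge\mu_1\ge1-O_r(A^{-1/2})$. So for $i\le r$,
$$m_i/\rho\le\sqrt A-1+O_r(A^{-1/2}),\qquad m_i^*=\sqrt A-A^{-1/2}.$$
By (1), $L\ge2-A^{-1}+\big(1-O_r(A^{-1/2})\big)^2=3-O_r(A^{-1/2})$. This proves (c). ∎

## Appendix D. Arbitrary Spherical Priors

*Proof of Theorem 4.* (a) Under any spherical prior, $\theta\in\Theta(b)$ by Fact 3. For $h>0$, (2) and (6) give
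$$h\,v\cdot\nabla F_n(\mathbf 1)\le\mathbb E\sup_{\theta\in\Theta(b)}\big[g_n(\mathbf 1+hv,\theta)-g_n(\mathbf 1,\theta)\big].$$
Let $n\to\infty$ using (3), divide by $h$, and let $h\downarrow0$. Since $g$ is $C^1$ and $\Theta(b)$ is compact, (4) yields
$$\limsup_{n\to\infty} v\cdot\nabla F_n(\mathbf 1)\le\sum_i\alpha_i^2-\min_{\Theta(b)}\mathcal E .$$
Now apply Lemma 1.

(b) Let $\Delta$ be the supremum in the statement, and let $\sigma=\sum_ib_i$. Apply (a), (1) and (10) to the null and top signals. We obtain $\theta,\theta'\in\Theta(b)$ with
$$r\Delta\ge\sum_{i\le k}(\theta_i-1)_+^2,\qquad r\Delta\ge\sum_{i\le r}\big(A-(\theta_i'\vee A^{-1})\big)^2 .\tag{17}$$
Both vectors have sum $\sigma$. The Cauchy–Schwarz inequality gives
$$\sigma-k\le r\sqrt{K\Delta},\qquad rA-r/A-\sigma\le r\sqrt\Delta .$$
Adding these proves (b).

(c) Suppose the MMSE is attained on all of $\mathcal A$. Then $k\ge r$, since otherwise (1) contains the positive term $(m_r^*)^2$ at the top signal for every $\theta$. So (17) holds with $\Delta=0$. Its first inequality gives $\sigma\le k$. Its second gives $\theta_i'=A$ for $i\le r$, and thus $\sigma\ge rA$. Hence $k\ge rA$.

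Conversely, let $k\ge rA$ and use the Flat prior with all $b_i=1$. Then $\Theta(b)$ consists of all ordered nonnegative vectors with sum $k$. By Lemma 3, we must maximize $\sum_i\psi_i(\theta_i)$ on this set, where $\psi_i(y)=J(y,a_i)-y^2/2$.

The derivative $\psi_i'(y)$ is $0$ for $y\le1/a_i$ and $\gamma(a_i)-\gamma(y)$ otherwise. So $\psi_i$ is maximized exactly at $a_i$ if $a_i>1$, and exactly on $[0,1]$ if $a_i=1$.

Let $d\le r<k$ be the number of indices with $a_i>1$. Then $0\le k-\sum_{i\le d}a_i\le k-d$. Set $\theta_i=a_i$ for $i\le d$, and divide the remainder equally among the other coordinates. This vector lies in $\Theta(b)$ and maximizes every $\psi_i$. Consequently every maximizer of the sum maximizes every $\psi_i$, and so satisfies $m_i(\theta)=m_i^*$ for all $i$. Lemma 2 and (1) give $\mathrm{MSE}_n\to\mathrm{MMSE}$. ∎

## Appendix E. Radial Priors

*Proof of Theorem 5.* The matrix $\mathbf H=\mathbf B^{1/2}\mathbf X^\top\mathbf X\mathbf B^{1/2}/n$ has spectrum $\theta$. Put
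$$U(\mathbf H)=\sum_iV(H_{ii}/b_i),\qquad \chi(\mathbf H)=e^{-U(\mathbf H)}\det\mathbf H .$$
By Fact 4, $\mathbf H$ has density proportional to $\chi^{(n-k-1)/2}e^{-(k+1)U/2}$. Its domain is the positive semidefinite cone for the independent prior, and the diagonal part of that cone for the orthogonal prior.

By the growth condition on $V$, the factor $e^{-(k+1)U/2}$ is integrable and $\chi$ vanishes at infinity. By Hadamard's inequality, $\chi$ has the same maximum $\chi_*$ on both domains. Moreover, $g_n\le k\|s\mathbf P+t\mathbf G\|_{\rm op}^2/(2u)$ for all $\theta$. So the complement of a large compact set is negligible in (2), and Laplace's method applies almost surely by (3).

Restricting to a compact set of prior probability at least $1/2$ bounds the normalized logarithm in (2) below by $-C(1+\|s\mathbf P+t\mathbf G\|_{\rm op})$. Together with the upper bound on $g_n$, this gives uniform integrability. Hence (5) holds with
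$$\mathcal I(\theta)=\Psi(\theta)-\sum_i\ln\theta_i+\ln\chi_*,\qquad\Psi(\theta)=\min_h\sum_iV(h_i/b_i).$$
For the orthogonal prior, $h$ ranges over the permutations of $\theta$. For the independent prior, it ranges over their convex hull, by Fact 3.

*Concave $V$.* The minimum over the hull is attained at a vertex, so the two limits agree. For $V(x)=x$, the rearrangement inequality gives $\Psi(\theta)=\sum_i\theta_i/b_i$. The function $\sum_i[\phi_i(\theta_i)-\theta_i/b_i]$ has the unique maximizer $\theta_i=T(a_i,1/b_i)$, which is nonincreasing in $i$. Lemma 2 gives the MSE.

*Nonconcave $V$.* By continuity, there are $x_1>x_2>0$ with $2V(\frac{x_1+x_2}2)<V(x_1)+V(x_2)$. Take $r=k=2$ and $b_1=b_2=\tau$ with $\tau$ large, and choose the signal so that $\gamma(a_i)=\tau x_i$. Then $\phi_i$ is maximized at $\tau x_i$, and $\phi_i(y)\le\phi_i(\tau x_i)-(y-\tau x_i)^2/2$.

Subtract the common constant $\sum_i\phi_i(\tau x_i)-\ln\chi_*$ from both values of $F(\mathbf 1)$. For the independent prior, choosing $\theta_i=\tau x_i$ and $h_1=h_2$ shows that the result is at least $-2V(\frac{x_1+x_2}2)$. For the orthogonal prior, it is at most
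$$\sum_{i=1}^2\max_{x\ge0}\Big[-\frac{\tau^2}2(x-x_i)^2-V(x)\Big].$$
Since $V$ is continuous and bounded below, this tends to $-V(x_1)-V(x_2)$ as $\tau\to\infty$. The two limiting free energies therefore differ for large $\tau$. ∎
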